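# Meta-Guard: The Minimax Cost of Outlier Tasks in Adversarial Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner profits from a task-level prior by exploring less, and it pays for this on tasks where the prior is wrong. We determine this cost in the model of Li, Xu and Xie. There, $m$ adversarial linear contextual bandit tasks of $n$ rounds share a context distribution on $\mathbb R^d$, and each round offers $k$ independent draws from it. If all but $S$ tasks share an unknown best policy, the minimax total regret is, up to a factor $k$ and logarithms,

$$\sqrt{dmn}+\min\Big\{m\sqrt{dn}\,(S/m)^{\frac{k}{2k-2}},\ S\,d^{1/k}n^{1-1/k}\Big\}.$$

Standard methods give only the $k\to\infty$ limit of this expression. Our algorithm, Meta-Guard, needs no knowledge of the distribution and no margin, eigenvalue or prior-accuracy condition. The result extends, with a matching lower bound, to several recurrent policies. Adaptation to an unknown $S$ is free, up to logarithms, exactly when $k=2$.

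**Keywords:** Meta-learning, adversarial linear contextual bandits, negative transfer, minimax regret

## 1 Introduction

In an adversarial linear contextual bandit (ALCB), the learner sees several context vectors, picks one, and observes its inner product with a loss vector chosen by an adversary [2, 3]. When such tasks arrive in sequence, a policy that worked before is a natural prior for the next task.

Li, Xu and Xie [1] study this problem when every round presents $k$ independent draws from a distribution $\mathcal D$. Their algorithm, Meta-LinEXP3, has regret sublinear in the number of tasks if a margin condition holds and its priors become accurate. It obtains this gain by lowering its learning and exploration rates, which weakens its guarantee whenever the prior is wrong.

We therefore ask: *how much must a meta-learner pay for the tasks that do not resemble the others?*

With a fixed set of arms, trusting a prior is expensive. Constant regret against one arm forces linear regret against another [9]. The model of [1] has a feature that changes this. With probability $\mathcal D(E)^k$, all $k$ contexts fall in a given set $E$, and then even a deterministic policy must try one of them. We find what this involuntary exploration is worth under the least favorable $\mathcal D$.

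**Contributions.** Call a task stream $(J,S)$-aligned if some $J$ policies include a best policy for all but at most $S$ tasks. Put

$$\mathsf O(S)=\min\Big\{m\sqrt{dn}\,(S/m)^{\frac{k}{2k-2}},\ S\,d^{1/k}n^{1-1/k}\Big\}.\tag{1}$$

1. We show that the minimax regret over aligned streams is $\sqrt{Jdmn}+m\sqrt n\,\mathbf 1\{J\ge2\}+\mathsf O(S)$, up to a factor $k$ and logarithms.
2. We attain this rate without knowing $\mathcal D$, the recurrent policies, or which tasks are outliers.
3. For $J=1$, we show that every learner is matched, up to the same factors and for all $S$ at once, by one tuning of our algorithm. Knowing $S$ is unnecessary for $k=2$ and necessary for $k\ge3$.
4. For a given prior, we identify the trade-off $B^{k-2}R^k\approx(dn)^{k-1}$ between regret $B\in[d,\sqrt{dn}]$ against the prior and worst-case regret $R$. For known $\mathcal D$, we attain it without enumerating policies.

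The general algorithm takes exponential time. The sharp dependence on $d$ in the lower bound, and the impossibility of adaptation, use an adaptive adversary.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4–5 give the algorithms and guarantees, Section 6 concludes, and Appendix A contains all proofs.

## 2 Related Work

**Adversarial Linear Contextual Bandits.** Neu and Olkhovskaya [2] treat known context distributions. Liu et al. [3] and van Erven et al. [4] obtain $\sqrt n$ regret efficiently for unknown distributions. These results concern one task and allow arbitrary dependence within an action set.

**Meta-Learning for Bandit Problems.** For fixed action sets, [5, 6] bound regret by the dispersion of the task optima. Competing with a few recurrent experts goes back to [7]. The recurrent-type theorem of [1] assumes revealed task descriptors, a known distribution, a margin condition and no outliers.

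The best bounds we know for our problem come from EXP4 [8]. Running it over all admissible sequences of policies from a net gives the outlier term $m\sqrt{dn}\,(S/m)^{1/2}$. Ignoring the outliers gives $Sn$. Both branches of (1) improve these polynomially for every fixed $k$.

**Unequal Regret Guarantees.** With full information, constant regret against one expert is almost free [10]. For bandits, Lattimore [9] shows that regret $B$ against one arm costs order $n/B$ against another. Marinov and Zimmert [11] prove related trade-offs for policy classes and exploit adaptive adversaries. Müller et al. [12] avoid the trade-off when the protected strategy gives every arm a probability bounded away from zero. Our priors may be deterministic.

Random contexts are known to help greedy algorithms in stochastic bandits under diversity or smoothing conditions [13, 14]. We assume only that the arms are i.i.d.

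**Techniques.** The first inequality of Lemma 5.2 is the easy direction of Border's condition for reduced-form auctions [15]. Our estimator combines importance weights averaged over contexts, as in cross-learning [16], with implicit exploration [17]. Using a bonus to pay for a base learner's variance follows [18]. The log-barrier bound for unbounded scores appears in [19].

## 3 Preliminaries

### 3.1 Notation

Throughout, $k\ge2$, $1\le d\le n$ and $T=mn$. Rounds are numbered $\tau=1,\dots,T$, and $I_s$ is the set of rounds of task $s$. Integrals without a stated measure are taken against $\mathcal D$. We write $x_+=\max\{x,0\}$, and $C$ denotes an absolute constant.

### 3.2 Online-within-Online ALCB Problem

Round $\tau$ proceeds as follows.

1. The environment chooses $\theta_\tau\in\mathbb R^d$ using the past and, possibly, private randomness.
2. A fresh set $\mathcal B_\tau=(b_{\tau,1},\dots,b_{\tau,k})\sim\mathcal D^k$ is revealed.
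3. The learner picks $A_\tau\in[k]$ and observes $\langle b_{\tau,A_\tau},\theta_\tau\rangle$.

A policy is a Markov kernel $\pi(a\mid\mathcal B)$. Its mean selected context is $x_\pi=\mathbb E\sum_a\pi(a\mid\mathcal B)b_a$. As in [1], we use the pseudo-regret

$$\mathrm{Reg}_s(\pi)=\mathbb E\sum_{\tau\in I_s}\langle b_{\tau,A_\tau}-x_\pi,\theta_\tau\rangle,\qquad \mathrm{Reg}_{1:m}=\sum_{s=1}^m\max_\pi\mathrm{Reg}_s(\pi).$$

Let $\pi_v$ be the policy that minimizes $\langle b_a,v\rangle$. The maximum for task $s$ is attained by $\pi_{\Theta_s}$, where $\Theta_s=\mathbb E\sum_{\tau\in I_s}\theta_\tau$.

An environment is **$(J,S)$-aligned** if, against every learner, some set of $J$ policies contains a maximizer for all but at most $S$ tasks. Let $\mathsf M(J,S)$ be the minimax value of $\mathrm{Reg}_{1:m}$ over all distributions and aligned environments that satisfy Assumption 5.1 below. The learner knows $J$ and $S$ but not $\mathcal D$.

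### 3.3 Selection Densities

Let $\mathcal B^{a\leftarrow b}$ be $\mathcal B$ with its $a$-th entry replaced by $b$. By independence of the arms, the context selected by $\pi$ has density

$$f_\pi(b)=\mathbb E_{\mathcal B}\sum_{a=1}^k\pi(a\mid\mathcal B^{a\leftarrow b})\in[0,k]$$

with respect to $\mathcal D$. Set $\ell_\tau(b)=(1+\langle b,\theta_\tau\rangle)/2$ and $\ell_\tau(\pi)=\int\ell_\tau f_\pi$. If the learner uses policy $p_\tau$ in round $\tau$, then

$$\mathrm{Reg}_s(\pi)=2\,\mathbb E\sum_{\tau\in I_s}[\ell_\tau(p_\tau)-\ell_\tau(\pi)].\tag{2}$$

## 4 The Meta-Guard Algorithm

The tuning parameter is a budget $B\le\sqrt{dn}$, roughly the regret we accept on a task whose prior is correct. Define

$$u=\Big(\frac{B^2}{dn}\Big)^{1/k},\qquad \mathsf R=\mathsf R(B)=\frac{dnu}{B},\qquad \lambda=\frac d{\mathsf R},\qquad \vartheta=\frac dB .$$

The function $\mathsf R(B)$ is nonincreasing, $\mathsf R\ge\sqrt{dn}$, and

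$$\lambda=\vartheta u^{k-1},\qquad \vartheta u=\mathsf R/n,\qquad \lambda u=B/n.\tag{3}$$

For $B\ge1$ we have $1/n\le u\le1$ and $\lambda\le1$. For $B\ge d$ we also have $\vartheta\le1$ and $\lambda\ge1/n$.

### 4.1 Overall Algorithm Structure

Meta-Guard takes a class $\Pi$ of $N$ policies and a class $\mathcal C\subseteq\Pi^m$ of candidate prior sequences. Each $\pi\in\Pi$ has an inner learner, its *guard*, which favors $\pi$ and charges a fee to every alternative. An outer learner combines the guards. The estimators and remaining parameters are defined in Section 4.2.

**Algorithm 1 (Meta-Guard).** Input: $\Pi$, $\mathcal C$ and $B\in[d,\sqrt{dn}]$.

1. Give each $\boldsymbol\pi=(\pi_1,\dots,\pi_m)\in\mathcal C$ outer weight 1.
2. At the start of every task, reset the guard of each $\pi\in\Pi$. Its expert $0$ plays $\pi$ and has weight 1. For each $\sigma\in\Pi$, a *challenger* plays $\sigma$ and has weight $e^{-\Lambda}$.
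3. In each round $\tau\in I_s$:
   - Let $w_\tau^\pi$ be the weighted mixture of the experts in the guard of $\pi$, and let $\nu_\tau$ be the normalized outer weights. Play $p_\tau=\sum_{\boldsymbol\pi}\nu_\tau(\boldsymbol\pi)w_\tau^{\pi_s}$.
   - In each guard, multiply the weight of expert $0$ by $\exp[-\eta\widehat\ell^\lambda_\tau(\pi)]$ and that of challenger $\sigma$ by $\exp[-\eta(\widehat\ell^\lambda_\tau(\sigma)+c_\tau)]$.
   - Multiply the outer weight of $\boldsymbol\pi$ by $\exp[-\eta_0(\widehat\ell^{\lambda_0}_\tau(w_\tau^{\pi_s})-2\widehat\beta_\tau(w_\tau^{\pi_s}))]$.

### 4.2 Loss Estimators

Set

$$\Lambda=\log(80Nk^2T^2),\quad \lambda_0=\min\Big\{1,\sqrt{\tfrac{d+\log|\mathcal C|}{T}}\Big\},\quad \eta=\frac{\lambda}{80k},\quad \eta_0=\frac{\lambda_0}{2k}.$$

For $\rho\in\{\lambda,\lambda_0\}$, let $\kappa^\rho_\tau=\min\{1,4k\Lambda/(\rho\tau)\}$. Call round $\tau$ *$\rho$-active* if $\kappa_\tau^\rho\le1/2$. The fee is

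$$c_\tau=10k\vartheta u\log(e/u)+20\kappa^\lambda_\tau\le20k.$$

Selection densities are estimated from earlier context sets:

$$\widehat f_\sigma(b)=\frac1{\tau-1}\sum_{j<\tau}\sum_{a=1}^k\sigma(a\mid\mathcal B_j^{a\leftarrow b}).$$

With $p=p_\tau$, the loss estimate and the bonus are

$$\widehat\ell_\tau^\rho(\sigma)=\frac{\ell_\tau\,\widehat f_\sigma}{\widehat f_p+\rho}(b_{\tau,A_\tau}),\qquad 
\widehat\beta_\tau(\sigma)=\widehat f_\sigma(b_{\tau,1})\Big(\frac{\lambda}{\widehat f_p(b_{\tau,1})+\lambda}-\vartheta\Big)_+ .$$

The first is set to zero outside $\rho$-active rounds, and the second outside $\lambda$-active rounds. Both are linear in the mixture $\sigma$.

The fee covers estimation error on contexts that are selected often enough anyway. The bonus buys exploration on the remaining contexts. Because the arms are i.i.d., those contexts have mass only $O(u)$.

### 4.3 A Parametric Guard

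Suppose that a prior policy $\pi_0$ is given and that exact expectations under $\mathcal D^k$ are available. Then one challenger suffices. Index the rounds of the task by $t$. If $2\mathsf R\log(en)>n$, follow $\pi_0$ throughout. Otherwise put

$$\gamma=\frac Bn,\qquad h(b)=\max\{u,f_{\pi_0}(b)^{1/(k-1)}\},\qquad \eta(\mathcal B)=\frac{\min_a h(b_a)}{\mathsf R}.$$

The challenger $q_t(\cdot\mid\mathcal B)$ minimizes over the simplex

$$\eta(\mathcal B)\sum_aq_a\Big\langle b_a,\sum_{j<t}\widehat\theta_j\Big\rangle-\sum_a\log q_a ,$$

where $\widehat\theta_t=M_t^\dagger b_{t,A_t}\langle b_{t,A_t},\theta_t\rangle$ and $M_t=\int f_{p_t}bb^T$.

Run exponential weights on $\pi_0$ and the challenger, with rate $\eta_1=1/(8k\mathsf R)$ and initial weights $(1,\eta_1)$. If the challenger's normalized weight is $\alpha_t$, play

$$p_t=(1-\bar\alpha_t)\pi_0+\bar\alpha_tq_t,\qquad \bar\alpha_t=\gamma+(1-\gamma)\alpha_t.$$

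The two scores are $\widetilde\ell_t(\pi_0)$ and $\widetilde\ell_t(q_t)+c-\gamma/\bar\alpha_t$, where $\widetilde\ell_t(\sigma)=(\ell_tf_\sigma/f_{p_t})(b_{t,A_t})$ and $c=k\mathsf R\log(en)/n$.

Each round requires one moment matrix and its pseudoinverse, $O(k)$ selection densities, and a scalar normalization.

## 5 Theoretical Analysis

### 5.1 Common Assumptions and Coverage

**Assumption 5.1 (Bounded losses).** For all $b\in\operatorname{supp}(\mathcal D)$ and all $\tau$, we have $\|b\|\le1$, $\|\theta_\tau\|\le\sqrt d$ and $|\langle b,\theta_\tau\rangle|\le1$.

This assumption holds throughout. The two norm bounds affect only logarithmic factors in the upper bounds.

**Lemma 5.2 (Coverage).** For every $\mathcal D$, policy $\pi$, $x\ge0$ and $u\in(0,1]$,

$$\mathcal D(f_\pi\le x)\le x^{1/(k-1)},\qquad \int\min\Big\{1,\frac{u^{k-1}}{f_\pi}\Big\}\le u\log\frac eu .$$

### 5.2 Known Context Distribution: Parametric Guard

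**Theorem 5.3 (Guarding a given prior).** For $1\le B\le\sqrt{dn}$, the learner of Section 4.3 satisfies

$$\mathrm{Reg}_s(\pi_0)\le10B,\qquad \max_\pi\mathrm{Reg}_s(\pi)\le Ck^2\log^2(en)\,\mathsf R(B).$$

The bounds hold conditionally on earlier tasks, so $\pi_0$ may come from any predictable rule, including the PCRW rule of [1]. For $k=2$ we have $\mathsf R(B)=\sqrt{dn}$ for all $B$. Constant regret against a deterministic prior then costs only logarithmic factors.

### 5.3 Unknown Context Distribution: Meta-Guard

**Theorem 5.4 (Meta-Guard bound).** Suppose $(\sigma_1,\dots,\sigma_m)\in\Pi^m$ differs from some member of $\mathcal C$ in at most $S$ positions. Let $Q=Ck(1+\Lambda/d)\log(eT)$. In every environment, Algorithm 1 satisfies

$$\sum_s\mathrm{Reg}_s(\sigma_s)\le Q\sqrt{T(d+\log|\mathcal C|)}+8mB\,\mathbf 1\{B>d\}+Q\,S\,\mathsf R(B).$$

If $|\mathcal C|=1$, the first term can be replaced by $5$.

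In particular, $B=d$ gives constant regret against a given prior, while a task on which that prior is wrong costs at most $Q\,d^{1/k}n^{1-1/k}$. The proof does not use linearity of the losses.

### 5.4 Minimax Transfer Analysis

**Theorem 5.5 (Cost of outliers).** For each $B\in[d,\sqrt{dn}]$ there are a distribution $\mathcal D$ and an environment $\mathcal E_0$ with i.i.d. loss vectors for which the following holds. Suppose a learner, who may know $\mathcal D$, has $\mathrm{Reg}_{1:m}\le mB$ in $\mathcal E_0$. Then for every $S\le m$, some $(1,S)$-aligned environment with the same $\mathcal D$ forces

$$\mathrm{Reg}_{1:m}\ge2^{-9}S\,\mathsf R(B).$$

The outlier tasks in the proof produce observations with exactly the same law as the ordinary tasks. Taking $m=S=1$ shows that Theorem 5.3 is optimal for $B\ge d$, up to a factor $k^2$ and logarithms.

**Theorem 5.6 (Minimax meta-regret).** For $1\le J\le m$ and $0\le S\le m$, let

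$$\mathsf V=\sqrt{Jdmn}+m\sqrt n\,\mathbf 1\{J\ge2\}+\mathsf O(S).$$

Then

$$\mathsf V/C\le\mathsf M(J,S)\le Ck\log^{5/2}(kT)\,\mathsf V .$$

The lower bound also holds when $\mathcal D$ is known.

**Corollary 5.7 (Unknown number of outliers).** Let $\mathsf P(S)$ be the worst-case regret of an arbitrary learner over $(1,S)$-aligned environments.

- (a) One choice of $B$ gives Algorithm 1 worst-case regret at most $Ck\log^{5/2}(kT)\,\mathsf P(S)$ for all $S$ simultaneously.
- (b) If $k=2$, the choice $B=d$ attains the upper bound of Theorem 5.6 for all $S$ simultaneously.
- (c) If $\mathsf P(0)\le md$, then $\mathsf P(m)\ge2^{-9}m\,d^{1/k}n^{1-1/k}$. Hence, for fixed $d$ and $k\ge3$, with $m=n^2\to\infty$, no learner is within polylogarithmic factors of both $\mathsf M(1,0)$ and $\mathsf M(1,m)$.

The exponents of $m$, $n$ and $S$ in (1) do not rely on an adaptive adversary.

**Proposition 5.8 (Oblivious tasks).** Let $d=1$ and $1\le S\le m$. Every learner has regret at least $2^{-9}\mathsf O(S)$ in some oblivious $(1,S)$-aligned environment whose losses are i.i.d. within each task.

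**Table 1.** Minimax rates, omitting logarithms and powers of $k$.

| Arms per round | Outlier term $\mathsf O(S)$ | Worst-case regret given $O(1)$ regret against the prior |
|---|---|---|
| $k=2$ | $S\sqrt{dn}$ | $\sqrt{dn}$ |
| $k=3$ | $\min\{m\sqrt{dn}\,(S/m)^{3/4},\ Sd^{1/3}n^{2/3}\}$ | $d^{1/3}n^{2/3}$ |
| $k\to\infty$ (earlier bounds) | $\min\{m\sqrt{dn}\,(S/m)^{1/2},\ Sn\}$ | $n$ |

## 6 Conclusion

With i.i.d. arms, the number of arms enters the exponent of the cost of negative transfer. With two arms, an outlier task costs about as much as learning that task from scratch. With more arms, the learner must spend regret on ordinary tasks to limit its losses on outliers, and (1) is the optimal balance.

Three questions remain open. We do not know a polynomial-time algorithm attaining Theorem 5.6. Our bounds differ by a factor $k$ as well as logarithms. For oblivious adversaries, we have not determined the dependence on $d$ or the cost of not knowing $S$.

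## References

[1] H. Li, J. Xu, Z. Xie. Meta-LinEXP3: Online-within-online learning for adversarial linear contextual bandits. arXiv:2609.09907, 2026.

[2] G. Neu, J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. COLT, 2020.

[3] H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. NeurIPS, 2023.

[4] T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. NeurIPS, 2025.

[5] I. Osadchiy, K. Levy, R. Meir. Online meta-learning in adversarial multi-armed bandits. arXiv:2205.15921, 2022.

[6] M. Khodak et al. Meta-learning adversarial bandit algorithms. NeurIPS, 2023.

[7] O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. JMLR, 2002.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

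[9] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[10] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.

[11] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

[12] A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. ICML, 2025.

[13] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

[14] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

[15] K. Border. Implementation of reduced form auctions: A geometric approach. Econometrica, 1991.

[16] J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS, 2023.

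[17] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[18] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[19] Y. Dai, H. Luo, C.-Y. Wei, J. Zimmert. Refined regret for adversarial MDPs with linear function approximation. ICML, 2023.

[20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Proofs of the Theoretical Results

We write $\mathbb E_\tau$ for expectation given the past and $\theta_\tau$, before $\mathcal B_\tau$ is drawn. Round indices are dropped when the round is fixed.

### A.1 Technical Results

Consider exponential weights with rate $\eta$, scores $z_{\tau,i}$ and normalized weights $w_\tau$. Suppose the numbers $a_\tau$ satisfy $\eta(z_{\tau,i}-a_\tau)\ge-1$ for all $i$. Apply $e^{-x}\le1-x+x^2$, valid for $x\ge-1$, and telescope the logarithm of the total weight. For every expert $i$, this gives

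$$\sum_\tau(\mathbb E_{w_\tau}z_\tau-z_{\tau,i})\le\frac1\eta\log\frac1{w_{\rm init}(i)}+\eta\sum_\tau\mathbb E_{w_\tau}(z_\tau-a_\tau)^2.\tag{4}$$

Next, suppose $X\in[0,k]$ equals a fixed value with probability at least $1-\alpha$. Taking second moments about zero and about that value gives

$$\operatorname{Var}X\le k\min\{\mathbb EX,k\alpha\}.\tag{5}$$

**Proof of Lemma 5.2.** Let $E=\{f_\pi\le x\}$. If all $k$ contexts lie in $E$, so does the selected one. Thus $\mathcal D(E)^k\le\int_Ef_\pi\le x\mathcal D(E)$, which is the first claim. The integral in the second claim is at most

$$\int_0^1\mathcal D(f_\pi\le u^{k-1}/y)\,dy\le\int_0^1\min\{1,u/y\}\,dy=u\log(e/u).\qquad\square$$

### A.2 Known-Distribution Analysis

**Proof of Theorem 5.3.** If the learner follows $\pi_0$ throughout, its regret is at most $2n\le4\mathsf R\log(en)$. Otherwise $\gamma\le1/2$ and $c\le k/2$.

*The challenger.* By Lemma 5.2, $f_p>0$ almost everywhere. Hence the range of $M_t$ is the span of the support. For $b$ in this span,

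$$\mathbb E_t\langle b,\widehat\theta_t\rangle=\langle b,\theta_t\rangle,\qquad \mathbb E_t\langle b,\widehat\theta_t\rangle^2\le b^TM_t^\dagger b.$$

Fix an independent set $\mathcal B\sim\mathcal D^k$ and put $z_{t,a}=\langle b_a,\widehat\theta_t\rangle$. Let $\Psi(q)=-\sum_a\log q_a$. The follow-the-regularized-leader inequality [20, Ch. 28] states that

$$\sum_t\langle q_t-y,z_t\rangle\le\frac{\Psi(y)-\min\Psi}{\eta(\mathcal B)}+\sum_t\Big[\langle q_t-q_{t+1},z_t\rangle-\frac{D_\Psi(q_{t+1},q_t)}{\eta(\mathcal B)}\Big].$$

On the simplex,

$$D_\Psi(y,x)=\sum_a\int_{x_a}^{y_a}\frac{v-x_a}{vx_a}\,dv\ge\sum_a\frac{(y_a-x_a)^2}{2x_a}.$$

Each bracket is therefore at most $\frac12\eta(\mathcal B)\sum_aq_{t,a}z_{t,a}^2$.

Take $y=(1-\frac1n)\pi(\cdot\mid\mathcal B)+\frac1{nk}\mathbf 1$. This changes the expected regret by at most 2, and $\Psi(y)-\min\Psi\le k\log n$. Lemma 5.2 gives $\mathcal D(h\le x)\le x$, so

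$$\mathbb E\frac1{\eta(\mathcal B)}\le k\mathsf R\int\frac1h\le k\mathsf R\log\frac eu.$$

We claim that $hf_{q}/f_p\le u/\bar\alpha+2ku^{2-k}$. If $h=u$, use $f_p\ge\bar\alpha f_q$. If $\bar\alpha\ge1/2$, the ratio is at most 4, because $h\le2$. In the remaining case $f_p\ge h^{k-1}/2$, so the ratio is at most $2kh^{2-k}\le2ku^{2-k}$.

Since $\int f_p\,b^TM^\dagger b\le d$, the claim and (3) give

$$\mathbb E_{\mathcal B}\mathbb E_t\Big[\eta(\mathcal B)\sum_aq_az_a^2\Big]\le\frac1{\mathsf R}\int hf_q\,b^TM^\dagger b\le\frac\gamma{\bar\alpha}+\frac{2k\mathsf R}n.$$

Consequently, for every $\pi$,

$$\mathbb E\sum_t[\ell_t(q_t)-\gamma/\bar\alpha_t-\ell_t(\pi)]\le Ck^2\mathsf R\log^2(en).\tag{6}$$

*The two-expert mixture.* Let $w=(1-\alpha)\pi_0+\alpha q$, and let $z_0,z_1$ now denote the two scores. Since $p=(1-\gamma)w+\gamma q$, we have $f_w\le2f_p$ and $\widetilde\ell(w)\le2$. Thus $\mathbb E_wz-z_i\le2+k$, and (4) applies with $a=\mathbb E_wz$.

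Apply (5), split the integral at $f_p=u^{k-1}$, and use Lemma 5.2:

$$\mathbb E_t\operatorname{Var}_w\widetilde\ell\le\int\min\{2k,k^2\alpha/f_p\}\le2ku+k^2\alpha u^{2-k}\log(e/u).$$

Also $\operatorname{Var}_wz\le2\operatorname{Var}_w\widetilde\ell+2\alpha(c^2+\gamma^2/\bar\alpha^2)$. From $\eta_1\le\lambda/(8k)$, (3) and $\alpha,\gamma\le\bar\alpha$, we obtain

$$\eta_1\mathbb E_t\operatorname{Var}_wz\le2\gamma+\alpha c.$$

The estimates $\widetilde\ell$ are unbiased, so $\mathbb E_t\mathbb E_wz\ge\ell(p)+\alpha c-2\gamma$. The terms $\alpha c$ cancel in (4), leaving

$$\mathbb E\sum_t[\ell_t(p_t)-z_{t,i}]\le\eta_1^{-1}\log(1/w_{\rm init}(i))+4B.$$

For $i=0$ the right side is at most $1+4B$, and (2) gives the first claim. For $i=1$ it is at most $1+4B+8k\mathsf R\log(8k\mathsf R)$. Adding $cn$ and (6) gives the second. $\square$

### A.3 Unknown-Distribution Analysis

**Lemma A.1 (Estimator bias).** Fix $\rho\in\{\lambda,\lambda_0\}$ and a round. Write $\kappa=\kappa_\tau^\rho$, $g=\rho/(\widehat f_p+\rho)$ and $r=f_p/(\widehat f_p+\rho)$. There are a set $\mathcal G$, a number $\zeta\ge0$ and a function $0\le\omega\le\frac32g$, all determined before $\mathcal B_\tau$, with the following properties.

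1. On $\mathcal G$ we have $r\le2$.
2. We have $\mathbb E\zeta\le1/(40T)$. In active rounds $\zeta=k^2\mathcal D(\mathcal G^c)/\rho$, and in inactive rounds $\mathcal G=\emptyset$.
3. For every mixture $\sigma$ of policies in $\Pi$,
$$\ell(\sigma)-\mathbb E_\tau\widehat\ell^\rho(\sigma)=\int_{\mathcal G}\omega\widehat f_\sigma+e(\sigma),$$
where $e$ is linear in the mixture and $|e(\sigma)|\le5\kappa+\rho/2+\zeta$.

*Proof.* In an inactive round take $\mathcal G=\emptyset$, $\omega=0$ and $\zeta=0$. Then $|e(\sigma)|\le1\le5\kappa$.

In an active round, $\widehat f_\pi(b)$ averages $\tau-1\ge\tau/2$ i.i.d. variables in $[0,k]$, each with mean $f_\pi(b)$ and variance at most $kf_\pi(b)$. Moreover, $k\Lambda/(\tau-1)\le\kappa\rho/2$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,

$$|\widehat f_\pi(b)-f_\pi(b)|\le\sqrt{\kappa\rho f_\pi(b)}+\kappa\rho/2\le\kappa f_\pi(b)+\rho/2.$$

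Let $\mathcal G$ be the set of $b$ at which the final bound holds for every $\pi\in\Pi$, and hence for every mixture. Fubini's theorem gives $\mathbb E\mathcal D(\mathcal G^c)\le2Ne^{-\Lambda}$. Since $\rho\ge1/T$, part 2 follows.

On $\mathcal G$ we have $\widehat f_p+\rho\ge f_p/2$, which is part 1. We also have $|1-r-g|\le2\kappa+g/2$ there. Let $\omega_0$ be the point of $[0,\frac32g]$ nearest to $1-r$, so that $|1-r-\omega_0|\le2\kappa$ on $\mathcal G$. Set $\omega=\ell\omega_0$.

Since $\mathbb E_\tau\widehat\ell^\rho(\sigma)=\int\ell r\widehat f_\sigma$,

$$e(\sigma)=\int_{\mathcal G}\ell(f_\sigma-\widehat f_\sigma)+\int_{\mathcal G}\ell(1-r-\omega_0)\widehat f_\sigma+\int_{\mathcal G^c}\ell(f_\sigma-r\widehat f_\sigma).$$

In absolute value, the first term is at most $\kappa+\rho/2$. The second is at most $4\kappa$, because $\int_{\mathcal G}\widehat f_\sigma\le2$. The third is at most $\zeta$, because $f_\sigma$ and $r\widehat f_\sigma$ both lie in $[0,k^2/\rho]$. $\square$

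Write $\beta_\tau=\mathbb E_\tau\widehat\beta_\tau$. The next lemma holds for every guard, however small its outer weight is.

**Lemma A.2 (Guard regret).** For every task $s$ and all $\pi,\sigma\in\Pi$,

$$\mathbb E\sum_{\tau\in I_s}[\ell_\tau(w_\tau^\pi)-\ell_\tau(\sigma)-2\beta_\tau(w_\tau^\pi)]\le\frac2m+\mathbf 1\{\sigma\ne\pi\}\,Ck\Big(1+\frac\Lambda d\Big)\log(en)\,\mathsf R.$$

*Proof.* Use Lemma A.1 with $\rho=\lambda$. Write $w=w_\tau^\pi$, and let $\alpha$ be the total normalized weight of the challengers. If $\sigma=\pi$, compare with expert $i=0$ and set $a=\alpha$. Otherwise compare with challenger $i=\sigma$ and set $a=1$.

All scores lie in $[0,1/\eta]$, so (4) applies with the mean score as center. The variance of the scores is at most $2\operatorname{Var}_w\widehat\ell+2c^2\alpha$, and $\eta c\le1/4$. Therefore

$$\sum_\tau[\widehat\ell(w)-\widehat\ell(\sigma)]\le\frac1\eta\log\frac1{w_{\rm init}(i)}+\sum_\tau\Big[2\eta\operatorname{Var}_w\widehat\ell-\frac{c\alpha}2+c\,\mathbf 1\{i\ne0\}\Big].\tag{7}$$

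Define $K=\int_{\mathcal G}g\min\{\widehat f_w,ka\}$. In inactive rounds the variance of $\widehat\ell$ vanishes. In active rounds, (5) and Lemma A.1 give

$$\mathbb E_\tau\operatorname{Var}_w\widehat\ell\le\int\frac{kf_p\min\{\widehat f_w,k\alpha\}}{(\widehat f_p+\lambda)^2}\le\frac{k}{\lambda}(2K+\zeta).$$

In both cases $2\eta\,\mathbb E_\tau\operatorname{Var}_w\widehat\ell\le K/2+\zeta$.

For the bias, note that $\widehat f_w-\widehat f_\sigma\le\min\{\widehat f_w,ka\}$ and $|e(w)-e(\sigma)|\le2a\max_\Pi|e|$. Hence

$$\ell(w)-\ell(\sigma)-\mathbb E_\tau[\widehat\ell(w)-\widehat\ell(\sigma)]\le\tfrac32K+a(10\kappa+\lambda)+2\zeta.$$

To bound $K$, split $g=\min\{g,\vartheta\}+(g-\vartheta)_+$. On $\mathcal G$ we have $g\le2\lambda/f_p=2\vartheta u^{k-1}/f_p$. Lemma 5.2 then gives

$$K\le2ka\,\vartheta u\log(e/u)+\beta(w).$$

Since $\lambda\le\vartheta u$, the variance and bias terms add up to at most

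$$2K+a(10\kappa+\lambda)+3\zeta\le ac/2+2\beta(w)+3\zeta.$$

If $i=0$, then $ac/2$ cancels the negative term in (7). What remains is at most $Ne^{-\Lambda}/\eta+3n/(40T)\le2/m$.

If $i\ne0$, we pay at most an additional

$$\frac\Lambda\eta+\frac32\sum_{\tau\in I_s}c_\tau\le\frac{200k\Lambda\log(en)}\lambda+15k\mathsf R\log(en).$$

Substituting $1/\lambda=\mathsf R/d$ completes the proof. $\square$

**Lemma A.3 (Total bonus).** We have $\mathbb E\sum_{\tau\le T}\beta_\tau(p_\tau)\le2mB\,\mathbf 1\{B>d\}+1/40$.

*Proof.* Take $\rho=\lambda$. If $B=d$, then $\vartheta=1\ge g$ and the bonus vanishes. In general, $\widehat f_p(g-\vartheta)_+\le\lambda\mathbf 1\{g>\vartheta\}$. On $\mathcal G$, the inequality $g>\vartheta$ implies $f_p\le2u^{k-1}$. By Lemma 5.2, such contexts have mass at most $2u$. Thus $\beta(p)\le2\lambda u+\zeta=2B/n+\zeta$. Sum over the rounds. $\square$

**Proof of Theorem 5.4.** Let $\boldsymbol\pi\in\mathcal C$ differ from $(\sigma_s)$ in at most $S$ positions. If $|\mathcal C|=1$, then $p_\tau=w_\tau^{\pi_s}$, and the claim follows from Lemmas A.2–A.3 and (2).

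Otherwise we may assume $\lambda_0<1$, since regret never exceeds $2T$. The outer scores $y=\widehat\ell^{\lambda_0}(w)-2\widehat\beta(w)$ are at least $-2k$, so (4) applies with center zero. Use Lemma A.1 with $\rho=\lambda_0$.

We have $y^2\le\widehat\ell^{\lambda_0}(w)^2+4\widehat\beta(w)^2$. Also $\mathbb E_\nu\widehat f_w^2\le k\widehat f_p$ and $\mathbb E_\nu\widehat\beta(w)^2\le k\widehat\beta(p)\le k$. In active rounds $k\int r\le2k+\zeta$. Together these give $\mathbb E_\tau\mathbb E_\nu y^2\le6k+\zeta$.

Since $\omega\ge0$ and $g\widehat f_p\le\lambda_0$, every mixture $w$ satisfies

$$\ell(p)-\ell(w)\le\mathbb E_\tau[\widehat\ell^{\lambda_0}(p)-\widehat\ell^{\lambda_0}(w)]+\tfrac52\lambda_0+10\kappa+2\zeta.$$

Inserting these bounds in (4) yields

$$\begin{aligned}&\mathbb E\sum_s\sum_{\tau\in I_s}[\ell_\tau(p_\tau)-\ell_\tau(w_\tau^{\pi_s})+2\beta_\tau(w_\tau^{\pi_s})]\\&\qquad\le\frac{2k\log|\mathcal C|+40k\Lambda\log(eT)}{\lambda_0}+6\lambda_0T+1+2\,\mathbb E\sum_\tau\beta_\tau(p_\tau).\end{aligned}$$

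Add Lemma A.2 for each pair $(\pi_s,\sigma_s)$. The bonuses of the guards cancel. Lemma A.3, the value of $\lambda_0$ and (2) finish the proof. $\square$

### A.4 Lower Bounds

**Proof of Theorem 5.5.** Let $\mathcal D$ put mass $1-u/2$ on the zero vector and mass $u/(2d)$ on each basis vector $e_j$. Call a context set *mixed* if it contains both a zero and a nonzero vector. Looking at the first two entries shows that a set is mixed with probability $\bar u\ge u/2$.

Put $\delta=d/(32B)$. In $\mathcal E_0$, the coordinates of all loss vectors are independent signs with mean $\delta$. Let $\pi_0$ choose a zero context when there is one, and the first arm otherwise. This is a best policy in $\mathcal E_0$, and

$$\mathrm{Reg}_s(\pi_0)=\delta V_s,$$

where $V_s$ is the expected number of mixed rounds of task $s$ in which the learner picks a nonzero context. Let $O$ consist of $S$ tasks with the smallest $V_s$. By hypothesis, $\sum_{s\in O}\delta V_s\le SB$.

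*Outlier tasks.* Keep the tasks outside $O$ unchanged. For each task in $O$, draw fresh independent fair bits $Z_1,\dots,Z_d$ and initialize $\xi_j=1/2$. In each round of that task, the coordinates of $\theta_\tau$ are conditionally independent signs with means

$$\mu_{\tau,j}=\delta-4\delta(Z_j-\xi_j).$$

When the learner selects $e_j$ and observes $x\in\{-1,1\}$, the environment updates

$$\xi_j\leftarrow\xi_j\,\frac{1+x\delta-4x\delta(1-\xi_j)}{1+x\delta}=\xi_j-\frac{4\delta x\,\xi_j(1-\xi_j)}{1+\delta x}.$$

This is Bayes' rule for $Z_j$. By induction, given the learner's observations, the bits are independent and $\mathbb P(Z_j=1)=\xi_j$. In particular $|\mu_{\tau,j}|\le5\delta<1$, and every observed sign has conditional mean exactly $\delta$.

After averaging over the bits, the whole observation process therefore has the same law as in $\mathcal E_0$. The numbers $V_s$ are unchanged, and the averaged regret against $\pi_0$ is still $\delta V_s\ge0$ on every task.

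*A better comparator.* Let $\pi^Z$ agree with $\pi_0$ with one exception. On a mixed set whose first nonzero entry is some $e_j$ with $Z_j=1$, it picks that entry. Then $x_{\pi^Z}-x_{\pi_0}=(\bar u/d)\sum_jZ_je_j$. Moreover,

$$\mathbb E[-Z_j\mu_{\tau,j}]=\delta\,\mathbb E[4\xi_j(1-\xi_j)-\xi_j]=\delta\big(\tfrac12-4\,\mathbb E(\xi_j-\tfrac12)^2\big).$$

Each $\xi_j$ is a martingale. It moves only when $e_j$ is selected, and then by at most $\delta/(1-\delta)\le\sqrt2\,\delta$. The expected number of nonzero selections in task $s$ is $V_s+n(u/2)^k\le V_s+B^2/(4d)$. Thus, in every round of the task,

$$\sum_j\mathbb E(\xi_j-\tfrac12)^2\le2\delta^2\Big(V_s+\frac{B^2}{4d}\Big).$$

It follows that

$$\mathbb E_Z[\mathrm{Reg}_s(\pi^Z)-\mathrm{Reg}_s(\pi_0)]\ge\bar un\delta\Big(\frac12-\frac{\delta V_s}{4B}-\frac1{512}\Big).$$

Summing over $O$ gives $\mathbb E_Z\mathrm{Reg}_{1:m}\ge S\bar un\delta/8\ge2^{-9}S\,\mathsf R(B)$. Fix values of the bits that attain this bound. The resulting environment is $(1,S)$-aligned, because $\pi_0$ is best on every task outside $O$. $\square$

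**Lemma A.4 (Stationary blocks).** Let $d'\le d$, and split the tasks into consecutive blocks. For every learner, there is an environment using $d'$ coordinates, with i.i.d. losses within each block, whose regret is at least $\sum_{\rm blocks}\sqrt{d'H}/(12e)$. Here $H$ is the number of rounds in the block.

*Proof.* This is the standard hypercube argument. Let $\mathcal D$ put mass $1/(kd')$ on each of $e_1,\dots,e_{d'}$ and the rest on zero. For each block draw independent uniform signs $\varepsilon_j$. Within the block, let coordinate $j$ of the loss vector be an independent sign with mean $\delta\varepsilon_j$, where $\delta=\frac13\sqrt{d'/H}\le\frac13$.

In expectation, $e_j$ is offered at most $H/d'$ times in the block. Flipping $\varepsilon_j$ therefore changes the law of the observations by KL divergence at most $3\delta^2H/d'=1/3$. By Pinsker's inequality, every guess of $\varepsilon_j$ errs with probability at least $1/4$.

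A round has exactly one nonzero context with probability $(1-1/k)^{k-1}\ge1/e$. The choice in such a round is a guess of the corresponding sign, and an error costs $\delta$. Other rounds have nonnegative expected regret. Each block thus contributes at least $H\delta/(4e)$ on average. Fix signs that attain the average total. $\square$

### A.5 The Minimax Rate

For given $S$, put $B_S=\sqrt{dn}\,(S/m)^{k/(2k-2)}$ and $B=\max\{B_S,d\}$. For $S\ge1$, direct substitution gives $mB_S=S\,\mathsf R(B_S)$. Since $\mathsf R$ is nonincreasing and $\mathsf R(d)=d^{1/k}n^{1-1/k}$,

$$mB\,\mathbf 1\{B>d\}\le\mathsf O(S)=S\,\mathsf R(B)\le mB.\tag{8}$$

This also holds for $S=0$.

**Proof of Theorem 5.6.** *Upper bound.* Let $\Pi=\{\pi_v\}$, where $v$ ranges over a net of the unit sphere of radius $\epsilon=1/(2T\sqrt d)$. We may take $N\le(1+2/\epsilon)^d$, so $\Lambda\le Cd\log(kT)$.

Let $\Theta$ be the sum of $\Theta_s$ over a group of $j$ tasks. If $v$ is within $\epsilon$ of the direction of $\Theta$, then every policy $\pi$ satisfies

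$$\langle x_{\pi_v}-x_\pi,\Theta\rangle\le2\epsilon\|\Theta\|\le j/m.$$

If $\Theta=0$, any $v$ works. Group the ordinary tasks by their recurrent policy, and put each outlier in its own group. Replacing each group's best policy by one net policy then costs at most 1 in total.

Let $\mathcal C$ consist of the sequences with at most $J$ distinct entries. Then $\log|\mathcal C|\le J\log N+m\log J$. Theorem 5.4 and (8) give the upper bound.

*Lower bound.* Either the learner's regret in $\mathcal E_0$ exceeds $mB\ge\mathsf O(S)$, or Theorem 5.5 gives regret at least $2^{-9}\mathsf O(S)$.

Lemma A.4 with $d'=d$ and $J$ blocks of at least $\lfloor m/J\rfloor$ tasks gives $\sqrt{Jdmn}/C$.

For $J\ge2$, apply Lemma A.4 with $d'=1$ and one task per block. Only two best policies occur, and the regret is at least $m\sqrt n/C$.

The largest of these three bounds is at least $\mathsf V/C$. $\square$

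**Proof of Corollary 5.7.** Use the classes from the preceding proof. For (a), take $J=1$ and let $B$ be $\mathsf P(0)/m$ clipped to $[d,\sqrt{dn}]$. We compare each term of Theorem 5.4 with $\mathsf P(S)$, which is at least $\mathsf P(0)$.

Lemma A.4 gives $\sqrt{dT}\le C\,\mathsf P(0)$, and the choice of $B$ gives $mB\,\mathbf 1\{B>d\}\le\mathsf P(0)$. If $\mathsf P(0)\le mB$, Theorem 5.5 gives $S\,\mathsf R(B)\le2^9\mathsf P(S)$. Otherwise $B=\mathsf R(B)=\sqrt{dn}$, so $S\,\mathsf R(B)\le\mathsf P(0)$. This proves (a).

For (b), $k=2$ gives $\mathsf O(S)=S\sqrt{dn}=S\,\mathsf R(d)$.

The first statement of (c) is Theorem 5.5 with $B=d$. For the second, take $m=n^2$. By Theorem 5.6, a learner within polylogarithmic factors of $\mathsf M(1,0)$ eventually has $\mathsf P(0)\le md$. Then $\mathsf P(m)$ exceeds $\mathsf M(1,m)$ by a factor $n^{1/2-1/k}$, up to logarithms. $\square$

**Proof of Proposition 5.8.** Take $B$ as in (8). Take $\mathcal D$, $\delta=1/(32B)$, $\bar u$ and $V_s$ as in the proof of Theorem 5.5. Split the tasks into $S$ consecutive groups of at least $m/(2S)$ tasks each. We fix the task means one group at a time, before play begins.

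Given the earlier groups, provisionally assign mean $\delta$ to every task of the current group. If all its tasks have $\delta V_s\ge B/256$, keep this assignment. The group then contributes at least $2^{-9}mB/S$.

Otherwise choose a task with $V_s<B^2/8$ and change its mean to $-\delta$. Since $\bar un\ge un/2\ge B^2/2$, we have $V_s\le\bar un/4$. Through the end of this task, the two observation laws have KL divergence at most $3\delta^2(V_s+B^2/4)<1/8$. Their total variation distance is therefore at most $1/4$.

Each context set is independent of the past. After the change, the learner thus picks a nonzero context in at most $V_s+\bar un/4\le\bar un/2$ mixed rounds in expectation. Every other mixed round costs $\delta$, so the task has regret at least $\delta\bar un/2\ge\mathsf R(B)/128$.

Every task has nonnegative regret, later groups do not affect earlier ones, and at most $S$ tasks are changed. By (8), the total regret is at least $2^{-9}\min\{mB,S\,\mathsf R(B)\}=2^{-9}\mathsf O(S)$. $\square$
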